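\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{A short spectral analysis of block $\omega$-circulant
preconditioners for parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the eigenvalue clustering theorems of Fung and Hon
for block $\omega$-circulant preconditioners in parabolic optimal control.
The setting is theirs: the $\theta$-method with $\frac12\le\theta\le1$, a
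symmetric positive semi-definite spatial matrix of order $m$, $|\omega|=1$,
and a nonsingular $\omega$-circulant averaging matrix. Both of their
preconditioners for the minimal residual method act as scalars on a common
family of planes, and the analysis reduces to a rank-one identity, one line of
scalar inequalities and a dimension count. The argument also improves the
constants. The rank bound $4m$ becomes $2m$, the interval
$[1/\sqrt2,\sqrt2]$ for the modified preconditioner becomes $[1/\sqrt2,1]$ for
all such $\theta$, and there are at most $4m$ outlying eigenvalues. Exact
examples show that the new constants can be attained.
\end{abstract}

\noindent{\bf Keywords:} $\omega$-circulant matrices, absolute value
preconditioners, eigenvalue clustering, MINRES, parallel-in-time

\bigskip

\noindent{\bf AMS Subject Classification:} 65F08, 65F10, 15A42, 15B05

\section{Introduction}\label{sec:intro}

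The optimality system of a parabolic control problem couples all time levels,
and circulant-type preconditioners allow these levels to be treated in
parallel; see \cite{WuZhou,BSM,FH}. This work concerns the spectral theory of
the preconditioners of Fung and Hon \cite{FH}.

The model problem is to minimize
\[
\frac12\|y-g\|^2_{L^2(\Omega\times(0,T))}
+\frac{\gamma}{2}\|u\|^2_{L^2(\Omega\times(0,T))},\qquad \gamma>0,
\]
over the states $y$ and controls $u$ that satisfy
\[
y_t-\nabla\cdot(a(x)\nabla y)=f+u\ \text{ in }\Omega\times(0,T],\qquad
y|_{\partial\Omega}=0,\qquad y(\cdot,0)=y_0 .
\]
Its optimality system is discretized by the $\theta$-method with $n\ge2$ steps
of size $\tau=T/n$. Let $K_m\in\mathbb{R}^{m\times m}$ represent
$-\nabla\cdot(a\nabla)$. For finite differences, this is the matrix $-L_m$ of
\cite{FH}. For finite elements, it is the stiffness matrix scaled on both sides
by the inverse square root of the mass matrix.

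To describe the time discretization, we use the $n\times n$ shift matrices
\[
Z_0=\mat{0&&&\\1&0&&\\&\ddots&\ddots&\\&&1&0},\qquad
Z_\omega=Z_0+\omega\,\mathbf{e}_1\mathbf{e}_n^{\top},
\]
and set
\begin{align*}
B_n^{(1)}&=I_n-Z_0, & B_n^{(2)}&=\theta I_n+(1-\theta)Z_0, &
B_n&=B_n^{(1)}(B_n^{(2)})^{-1},\\
S_n^{(1)}&=I_n-Z_\omega, & S_n^{(2)}&=\theta I_n+(1-\theta)Z_\omega, &
S_n&=S_n^{(1)}(S_n^{(2)})^{-1}.
\end{align*}
Thus, $B_n$ is Toeplitz and $S_n$ is its $\omega$-circulant counterpart. Put
$\alpha=\tau/\sqrt\gamma>0$ and
\[
\mathcal{T}=B_n\otimes I_m+\tau I_n\otimes K_m,\qquad
\mathcal{S}=S_n\otimes I_m+\tau I_n\otimes K_m .
\]
After the change of variables in \cite[Section 1]{FH}, the all-at-once matrix
is
\begin{equation}\label{eqn:A}
\mathcal{A}=\mat{\alpha I_{mn}&\mathcal{T}^{\top}\\ \mathcal{T}&-\alpha I_{mn}}
\qquad\text{or}\qquad
\widehat{\mathcal{A}}=\mat{\mathcal{T}&-\alpha I_{mn}\\ \alpha I_{mn}&\mathcal{T}^{\top}},
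\end{equation}
according to the order of the equations. For the generalized minimal residual
(GMRES) method applied to $\widehat{\mathcal{A}}$, Fung and Hon proposed the
preconditioner
\begin{equation}\label{eqn:PS}
\mathcal{P}_S=\mat{\mathcal{S}&-\alpha I_{mn}\\ \alpha I_{mn}&\mathcal{S}^*}.
\end{equation}
For the minimal residual (MINRES) method applied to $\mathcal{A}$, they
proposed
\begin{equation}\label{eqn:absPS}
|\mathcal{P}_S|=\sqrt{\mathcal{P}_S^*\mathcal{P}_S}
=\mat{\sqrt{\mathcal{S}^*\mathcal{S}+\alpha^2I_{mn}}&\\
&\sqrt{\mathcal{S}\mathcal{S}^*+\alpha^2I_{mn}}}
\end{equation}
and a modification that can be applied without diagonalizing $K_m$,
\begin{equation}\label{eqn:PMS}
\mathcal{P}_{MS}
=\mat{\sqrt{S_n^*S_n+\alpha^2I_n}&\\&\sqrt{S_nS_n^*+\alpha^2I_n}}\otimes I_m
+\tau I_{2n}\otimes K_m .
\end{equation}
We work under the standing assumptions of \cite{FH}:
\begin{equation}\label{eqn:H}\tag{H}
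\begin{gathered}
\tfrac12\le\theta\le1,\qquad |\omega|=1,\qquad S_n^{(2)}\text{ is nonsingular},\\
K_m\text{ is symmetric positive semi-definite}.
\end{gathered}
\end{equation}

\begin{remark}
The eigenvalues of $Z_\omega$ are the $n$-th roots of $\omega$. Hence the
condition on $S_n^{(2)}$ excludes only the case $\theta=\frac12$,
$\omega=(-1)^n$, to which we return in Remark \ref{rem:singular}.
\end{remark}

The main result of \cite{FH} is that the spectra in the MINRES setting cluster
around $\pm1$. It has the following three parts, where $\sigma(\cdot)$ is the
spectrum and the numbering is that of the arXiv version.
\begin{itemize}
\item[(a)] $|\mathcal{P}_S|^{-1}\mathcal{A}$ is a Hermitian unitary matrix plus
a matrix of rank at most $4m$ \cite[Theorem 3.3]{FH}.
\item[(b)] $\sigma(\mathcal{P}_{MS}^{-1}|\mathcal{P}_S|)\subseteq
[1/\sqrt2,\sqrt2]$, and the upper bound is $1$ when $\theta=\frac12$
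\cite[Theorem 3.11 and Remark 4]{FH}.
\item[(c)] The eigenvalues of $\mathcal{P}_{MS}^{-1}\mathcal{A}$ lie in
$\pm[1/\sqrt2,\sqrt2]$, apart from outliers whose number is bounded in terms of
$m$ alone \cite[Corollary 3.13]{FH}.
\end{itemize}
The original proof of (a) is brief, and most of the work lies in (b) and (c).
Part (b) passes through an auxiliary preconditioner, four lemmas on matrix
square roots and two propositions. Part (c) then uses Ostrowski's theorem and a
perturbation result of Brandts and da Silva \cite{BdS}.

Our proof needs none of these steps. We split $\mathbb{C}^{2mn}$ into planes
that are invariant under the $\omega$-circulant analogue of $\mathcal{A}$ and
on which both MINRES preconditioners are scalars. Part (b) is then a comparison
of two numbers. Since both preconditioners commute with that analogue, a single
dimension count bounds the outliers for both, and no eigenvalues have to be
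transferred from one preconditioner to the other. The only tool is the spectral
theorem. Under \eqref{eqn:H}, we obtain rank $2m$ in (a), the upper bound $1$
in (b) and (c) for every $\theta\in[\frac12,1]$, and at most $4m$ outliers.

Several ingredients come from earlier work. The comparison matrix
\eqref{eqn:C} below, the tensor product eigenbasis and Lemma \ref{lem:S}(i)
appear in \cite{FH}. So does the inequality $(a+b)^2\le2(a^2+b^2)$, which also
underlies the Schur complement approximation of Pearson and Wathen \cite{PW}.
The preconditioner $\mathcal{P}_S$ goes back to Wu and Zhou \cite{WuZhou} for
$\omega=1$. For $\theta=1$, Bouillon, Samaey and Meerbergen \cite{BSM} already
exploited a perturbation of rank two per spatial mode, and they computed the
non-unit eigenvalues for $\omega=\pm1$. Absolute value preconditioning is due
to Vecharynski and Knyazev \cite{VK}. The splitting into a unitary and a
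low-rank matrix follows Pestana and Wathen \cite{PeW}; see also \cite{HDS} for
the control of wave equations. Block diagonal preconditioners for a single
frequency of a time-periodic control problem are analyzed in \cite{KSZ}. The
more recent papers \cite{HFL,FH2} prove mesh-independent GMRES convergence for
different preconditioners, of $\epsilon$-circulant type. We know of no earlier
proof of (b) or (c) other than the one in \cite{FH}.

Section \ref{sec:prelim} contains two elementary lemmas, from which the main
results are derived in Section \ref{sec:main}. Section \ref{sec:examples}
tests the constants on two examples.

\section{Preliminaries on $\omega$-circulant matrices and low-rank
perturbations}\label{sec:prelim}

The first lemma contains all that we use about the time discretization.

\begin{lemma}\label{lem:S}
Assume \eqref{eqn:H}. Then,
\begin{itemize}
\item[(i)] $S_n$ is unitarily diagonalizable, and its eigenvalues $\lambda$
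satisfy $\re\lambda\ge0$;
\item[(ii)] $\rank(B_n-S_n)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The matrix $Z_\omega$ is unitary, so it has an orthonormal eigenbasis with
eigenvalues $z$ of modulus one. In this basis, $S_n$ is diagonal with entries
$\lambda=(1-z)/(\theta+(1-\theta)z)$, and
\[
|\theta+(1-\theta)z|^2\re\lambda
=\re\big[(1-z)(\theta+(1-\theta)\bar z)\big]
=(2\theta-1)(1-\re z)\ge0 .
\]
(ii) Since $S_n^{(1)}$ and $S_n^{(2)}$ commute, the matrix
$S_n^{(2)}(B_n-S_n)B_n^{(2)}$ equals $S_n^{(2)}B_n^{(1)}-S_n^{(1)}B_n^{(2)}$,
which is
\begin{equation}\label{eqn:rankone}
\big(\theta I_n+(1-\theta)Z_\omega\big)(I_n-Z_0)
-(I_n-Z_\omega)\big(\theta I_n+(1-\theta)Z_0\big)=Z_\omega-Z_0 .
\end{equation}
The right-hand side has rank one, and $S_n^{(2)}$ and $B_n^{(2)}$ are
nonsingular.
\end{proof}

The second lemma is a classical form of eigenvalue interlacing, which we prove
directly. Eigenvalues are always counted with multiplicity.

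\begin{lemma}\label{lem:count}
Let $F$ and $G$ be Hermitian matrices with $\rank(F-G)\le k$, and let
$J=[c-\delta,c+\delta]$ with $\delta\ge0$. If $G$ has $d$ eigenvalues in $J$,
then $F$ has at least $d-k$ eigenvalues in $J$.
\end{lemma}

\begin{proof}
Let $V_F$ and $V_G$ be the spans of the eigenvectors of $F$ and $G$,
respectively, whose eigenvalues lie in $J$. If $\dim V_F<d-k$, then
$\mathbf{x}\perp V_F$ and $(F-G)\mathbf{x}=\mathbf{0}$ amount to fewer than $d$
linear conditions, so some unit vector $\mathbf{x}\in V_G$ satisfies both. This
gives the contradiction
\[
\delta<\|(F-cI)\mathbf{x}\|_2=\|(G-cI)\mathbf{x}\|_2\le\delta. \qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

We first describe a decomposition shared by the preconditioners and then treat
them in turn.

\subsection{Reduction to $2\times2$ matrices}

Replacing $\mathcal{T}$ by $\mathcal{S}$ in $\mathcal{A}$ gives the Hermitian
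matrix
\begin{equation}\label{eqn:C}
\mathcal{C}=\mat{\alpha I_{mn}&\mathcal{S}^*\\ \mathcal{S}&-\alpha I_{mn}} .
\end{equation}
By Lemma \ref{lem:S}(ii),
\begin{equation}\label{eqn:rank}
\rank(\mathcal{A}-\mathcal{C})
=\rank\mat{&(B_n-S_n)^*\otimes I_m\\ (B_n-S_n)\otimes I_m&}=2m .
\end{equation}

\begin{lemma}\label{lem:planes}
Assume \eqref{eqn:H}. Then, $\mathbb{C}^{2mn}$ is the orthogonal sum of $mn$
planes, one for each pair $(\lambda,\mu)$ of eigenvalues of $S_n$ and
$\tau K_m$, which are invariant under $\mathcal{C}$, $|\mathcal{P}_S|$ and
$\mathcal{P}_{MS}$. On the plane of $(\lambda,\mu)$,
\[
\mathcal{C}\text{ has the eigenvalues }\pm s,\qquad
|\mathcal{P}_S|=sI_2,\qquad \mathcal{P}_{MS}=(r+\mu)I_2,
\]
where $s=\sqrt{|\lambda+\mu|^2+\alpha^2}$ and $r=\sqrt{|\lambda|^2+\alpha^2}$.
\end{lemma}

\begin{proof}
Let $\mathbf{v}$ and $\mathbf{q}$ run through orthonormal eigenbases of $S_n$
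and $\tau K_m$, with eigenvalues $\lambda$ and $\mu$, and put
$\mathbf{w}=\mathbf{v}\otimes\mathbf{q}$. The vectors
$(\mathbf{w},\mathbf{0})$ and $(\mathbf{0},\mathbf{w})$ form an orthonormal
basis of $\mathbb{C}^{2mn}$, and we take the plane spanned by each such pair.
By Lemma \ref{lem:S}(i), $S_n^*\mathbf{v}=\bar\lambda\mathbf{v}$. Hence
$\mathcal{S}\mathbf{w}=(\lambda+\mu)\mathbf{w}$ and
$\mathcal{S}^*\mathbf{w}=(\bar\lambda+\mu)\mathbf{w}$, and the two scalars are
read off from \eqref{eqn:absPS} and \eqref{eqn:PMS}. Finally, $\mathcal{C}$
acts on the plane as
\[
\mat{\alpha&\bar\lambda+\mu\\ \lambda+\mu&-\alpha},
\]
which has trace $0$ and determinant $-s^2$.
\end{proof}

Since $r,s\ge\alpha>0$ and $\mu\ge0$, the matrix $\mathcal{C}$ is nonsingular,
while $|\mathcal{P}_S|$ and $\mathcal{P}_{MS}$ are Hermitian positive definite.

\subsection{GMRES - the preconditioner $\mathcal{P}_S$}

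Identity \eqref{eqn:rank} already halves the rank bound of
\cite[Proposition 3.1]{FH}.

\begin{proposition}\label{prop:gmres}
Assume \eqref{eqn:H}. The matrices in \eqref{eqn:A} and \eqref{eqn:PS} satisfy
\[
\mathcal{P}_S^{-1}\widehat{\mathcal{A}}=I_{2mn}+\mathcal{R}_1,\qquad
\rank\mathcal{R}_1=2m .
\]
\end{proposition}

\begin{proof}
Exchanging the two block rows turns $\mathcal{A}$ into $\widehat{\mathcal{A}}$
and $\mathcal{C}$ into $\mathcal{P}_S$. Hence
$\mathcal{P}_S^{-1}\widehat{\mathcal{A}}=\mathcal{C}^{-1}\mathcal{A}
=I_{2mn}+\mathcal{C}^{-1}(\mathcal{A}-\mathcal{C})$, and \eqref{eqn:rank}
applies.
\end{proof}

It follows that at most $4m$ singular values of
$\mathcal{P}_S^{-1}\widehat{\mathcal{A}}$ differ from $1$, because
$(I+\mathcal{R}_1)^*(I+\mathcal{R}_1)-I
=\mathcal{R}_1+\mathcal{R}_1^*(I+\mathcal{R}_1)$ has rank at most $4m$.

\subsection{MINRES - the preconditioner $|\mathcal{P}_S|$}

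The next theorem is part (a), with $2m$ in place of $4m$.

\begin{theorem}\label{thm:abs}
Assume \eqref{eqn:H}. The matrices in \eqref{eqn:A} and \eqref{eqn:absPS}
satisfy
\[
|\mathcal{P}_S|^{-1}\mathcal{A}=\mathcal{Q}+\mathcal{R}_2
\]
with a Hermitian unitary matrix $\mathcal{Q}$ and $\rank\mathcal{R}_2=2m$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:planes}, $\mathcal{Q}=|\mathcal{P}_S|^{-1}\mathcal{C}$ acts
on each plane as $\mathcal{C}/s$, which is Hermitian with eigenvalues $\pm1$.
By \eqref{eqn:rank},
$\mathcal{R}_2=|\mathcal{P}_S|^{-1}(\mathcal{A}-\mathcal{C})$ has rank $2m$.
\end{proof}

\subsection{MINRES - the modified preconditioner $\mathcal{P}_{MS}$}

We turn to part (b), with $1$ in place of $\sqrt2$.

\begin{theorem}\label{thm:equiv}
Assume \eqref{eqn:H}. The matrices in \eqref{eqn:absPS} and \eqref{eqn:PMS}
satisfy
\[
\sigma(\mathcal{P}_{MS}^{-1}|\mathcal{P}_S|)\subseteq
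\Big[\frac1{\sqrt2},\,1\Big].
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:planes}, the eigenvalues are the numbers $s/(r+\mu)$. We have
$s^2=r^2+2\mu\re\lambda+\mu^2$, where $\mu\ge0$ and $0\le\re\lambda\le r$.
Therefore,
\begin{equation}\label{eqn:scalar}
\tfrac12(r+\mu)^2\le r^2+\mu^2\le s^2\le(r+\mu)^2 ,
\end{equation}
which is the claim.
\end{proof}

\begin{remark}
Geometrically, $s$ is the length of the sum of the vectors $(\lambda,\alpha)$
and $(\mu,0)$ in $\mathbb{C}\times\mathbb{R}$, and $r+\mu$ is the sum of their
lengths. The upper bound is the triangle inequality, and the lower bound holds
because the angle between the vectors is not obtuse. The auxiliary
preconditioner of \cite{FH} has the eigenvalues $\sqrt{r^2+\mu^2}$. The factor
$\sqrt2$ is lost there when $|\mathcal{P}_S|$ and $\mathcal{P}_{MS}$ are
compared with it separately.
\end{remark}

One argument now gives both part (c) and the clustering for $|\mathcal{P}_S|$.

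\begin{corollary}\label{cor:cluster}
Assume \eqref{eqn:H}. Let $\mathcal{P}=|\mathcal{P}_S|$ and $J=\{1\}$, or let
$\mathcal{P}=\mathcal{P}_{MS}$ and $J=[1/\sqrt2,1]$. Then, the eigenvalues of
$\mathcal{P}^{-1}\mathcal{A}$ are real, and each of $J$ and $-J$ contains at
least $mn-2m$ of them. In particular, at most $4m$ eigenvalues lie outside
$(-J)\cup J$.
\end{corollary}

\begin{proof}
The matrix $\mathcal{P}^{-1}\mathcal{A}$ is similar to the Hermitian matrix
$F=\mathcal{P}^{-1/2}\mathcal{A}\mathcal{P}^{-1/2}$. On each plane of Lemma
\ref{lem:planes}, the Hermitian matrix
$G=\mathcal{P}^{-1/2}\mathcal{C}\mathcal{P}^{-1/2}$ has the eigenvalues $\pm1$
in the first case and $\pm s/(r+\mu)$ in the second. By \eqref{eqn:scalar}, $G$
has $mn$ eigenvalues in each of $J$ and $-J$. Since $\rank(F-G)=2m$ by
\eqref{eqn:rank}, the result follows from Lemma \ref{lem:count}.
\end{proof}

This establishes (a), (b) and (c). We add two remarks.

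\begin{remark}\label{rem:steps}
The matrix $\mathcal{A}$ is nonsingular, because
$\mathcal{A}^2=\diag(\mathcal{T}^{\top}\mathcal{T},\mathcal{T}\mathcal{T}^{\top})
+\alpha^2I_{2mn}$. By Proposition \ref{prop:gmres}, every Krylov space of
$\mathcal{P}_S^{-1}\widehat{\mathcal{A}}$ has dimension at most $2m+1$. By
Corollary \ref{cor:cluster}, $|\mathcal{P}_S|^{-1}\mathcal{A}$ has at most
$4m+2$ distinct eigenvalues. In exact arithmetic, unrestarted GMRES with
$\mathcal{P}_S$ therefore terminates within $2m+1$ steps, and MINRES with
$|\mathcal{P}_S|$ within $4m+2$ steps.
\end{remark}

\begin{remark}\label{rem:singular}
When $S_n^{(2)}$ is singular, \cite[Remark 1]{FH} replaces its zero eigenvalue
by a real number $\eta\ne0$. This adds $\eta\mathbf{v}\mathbf{v}^*$ to
$S_n^{(2)}$, where $\mathbf{v}$ is a unit vector with
$Z_\omega\mathbf{v}=-\mathbf{v}$. The resulting $S_n$ is still diagonal in the
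eigenbasis of $Z_\omega$, with the eigenvalue $2/\eta$ at $\mathbf{v}$. The
right-hand side of \eqref{eqn:rankone} gains the term
$\eta\mathbf{v}\mathbf{v}^*B_n^{(1)}$, so $\rank(B_n-S_n)\le2$. The proofs above
then give ranks at most $4m$ and at most $8m$ outliers, with the same
intervals. For the statements on $\mathcal{P}_{MS}$, which use
$\re\lambda\ge0$, we require $\eta>0$.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples are exact calculations. The first concerns iteration counts
reported in \cite{FH}, and the second concerns sharpness.

\begin{example}
In \cite[Example 1]{FH}, $\Omega=(0,1)^2$, $a=1$, and the data $f$, $g$, $y_0$
are at all times multiples of $\sin(\pi x_1)\sin(\pi x_2)$. On a uniform grid,
this function gives an eigenvector $\mathbf{q}$ of the five-point matrix $K_m$.
The right-hand side therefore lies in $\mathbb{C}^{2n}\otimes\mathbf{q}$. This
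subspace is invariant under the matrices \eqref{eqn:A}--\eqref{eqn:absPS},
which act on it as in the case $m=1$. With a zero initial guess, Remark
\ref{rem:steps} allows at most $3$ GMRES steps and $6$ MINRES steps, for every
mesh satisfying \eqref{eqn:H} and every $\gamma$. This agrees with
\cite[Table 1]{FH}, where GMRES takes $3$ steps in all twenty runs, and MINRES
takes $6$ steps in eighteen runs and fewer in the other two.
\end{example}

\begin{example}
Both endpoints in Theorem \ref{thm:equiv} can occur. If $\mu=0$, then
$s/(r+\mu)=1$. If $\theta=\frac12$, then $\re\lambda=0$, and
$s/(r+\mu)=1/\sqrt2$ whenever $\tau K_m$ has the eigenvalue $\mu=r$.

For the number of outliers, take $n=2$, $\theta=1$, $\omega=-1$, $\alpha=1$ and
$K_m=0$. Then,
\[
B_2=\mat{1&0\\-1&1},\qquad S_2=\mat{1&1\\-1&1},\qquad
|\mathcal{P}_S|=\mathcal{P}_{MS}=\sqrt3\,I_{4m}.
\]
The squared singular values of $B_2$ are $(3\pm\sqrt5)/2$, so the eigenvalues
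of the preconditioned matrix $\mathcal{A}/\sqrt3$ are
\[
\pm\sqrt{\frac{5+\sqrt5}{6}}\qquad\text{and}\qquad
\pm\sqrt{\frac{5-\sqrt5}{6}},
\]
each with multiplicity $m$. Since $(5+\sqrt5)/6>1$ and $(5-\sqrt5)/6<\frac12$,
all $4m$ of them are outliers. Thus, the bound $4m$ in Corollary
\ref{cor:cluster} cannot be lowered without further assumptions.
\end{example}

\section{Conclusions}

Under the assumptions \eqref{eqn:H}, the clustering theorems of Fung and Hon
follow from two properties of $S_n$: it is normal with spectrum in the closed
right half-plane, and it differs from $B_n$ by a matrix of rank one. The first
property locates the clusters, at $\pm1$ for $|\mathcal{P}_S|$ and in
$\pm[1/\sqrt2,1]$ for $\mathcal{P}_{MS}$. The second limits the number of
outliers to $4m$. Like the original analysis, ours counts the outliers without
locating them, so it does not by itself give a mesh-independent convergence
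rate for MINRES. A natural next step is to estimate how close to the origin the
outliers can come.

\begin{thebibliography}{99}

\bibitem{BSM}
A.~Bouillon, G.~Samaey, and K.~Meerbergen.
On generalized preconditioners for time-parallel parabolic optimal control.
\emph{SIAM J. Sci. Comput.}, 46(4):A2298--A2323, 2024.

\bibitem{BdS}
J.~H. Brandts and R.~Reis da Silva.
Computable eigenvalue bounds for rank-$k$ perturbations.
\emph{Linear Algebra Appl.}, 432:3100--3116, 2010.

\bibitem{FH}
P.~Y. Fung and S.~Hon.
Block $\omega$-circulant preconditioners for parabolic optimal control
problems.
\emph{SIAM J. Matrix Anal. Appl.}, 45(4):2263--2286, 2024.
Cited from the version arXiv:2406.00952.

\bibitem{FH2}
P.~Y. Fung and S.~Hon.
A diagonalization-based preconditioner for Crank--Nicolson discretized
parabolic optimal control problems.
arXiv:2612.23987, 2026.

\bibitem{HDS}
S.~Hon, J.~Dong, and S.~Serra-Capizzano.
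A preconditioned MINRES method for optimal control of wave equations and its
asymptotic spectral distribution theory.
arXiv:2307.12850, 2023.

\bibitem{HFL}
S.~Hon, P.~Y. Fung, and X.-L. Lin.
An optimal diagonalization-based preconditioner for parabolic optimal control
problems.
\emph{SIAM J. Matrix Anal. Appl.}, 47(1):214--243, 2026.

\bibitem{KSZ}
W.~Krendl, V.~Simoncini, and W.~Zulehner.
Stability estimates and structural spectral properties of saddle point
problems.
\emph{Numer. Math.}, 124:183--213, 2013.

\bibitem{PW}
J.~W. Pearson and A.~J. Wathen.
A new approximation of the Schur complement in preconditioners for
PDE-constrained optimization.
\emph{Numer. Linear Algebra Appl.}, 19:816--829, 2012.

\bibitem{PeW}
J.~Pestana and A.~J. Wathen.
A preconditioned MINRES method for nonsymmetric Toeplitz matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 36(1):273--288, 2015.

\bibitem{VK}
E.~Vecharynski and A.~V. Knyazev.
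Absolute value preconditioning for symmetric indefinite linear systems.
\emph{SIAM J. Sci. Comput.}, 35(2):A696--A718, 2013.

\bibitem{WuZhou}
S.-L. Wu and T.~Zhou.
Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained
optimization problems.
\emph{ESAIM Control Optim. Calc. Var.}, 26:88, 2020.

\end{thebibliography}

\end{document}
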